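# Consistent Partial Identification by Two-Step Locking

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial learner must output one correct hypothesis infinitely often and every other hypothesis only finitely often. Jain and Stephan proved that this gives no advantage over learning in the limit when the data come in arbitrary order and the learner is consistent on every input. They also characterized the learnable classes by a bound on running times, relative to every oracle. We give a simpler proof of this theorem in full. Their diagonalization against running times is replaced by a short locking lemma which holds for all partial learners and mentions neither consistency nor computation time. The lemma also shows that the two criteria coincide when consistency is required only on the class being learnt. If such learners must moreover be total, the criteria differ. This answers both parts of a problem posed by Jain and Stephan.

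## 1 Introduction

Suppose that the graph of a recursive function is revealed pair by pair, and that a learner proposes a program after each pair. In Gold's model [7], the learner succeeds if its proposals settle on a program for the function. The partial learners of Osherson, Stob and Weinstein [12] need not settle. It is enough that exactly one program is proposed infinitely often and that this program is correct. One learner can identify all recursive functions in this sense, but only by sometimes proposing programs which do not reproduce the data already seen. Forbidding such proposals is called consistency, and it comes in three versions [1, 2, 9, 13]; see [14] for a survey.

- **Cons** asks for consistency on data from the class being learnt.
- **RCons** asks, in addition, for an answer on every input.
- **TCons** asks for a consistent answer on every input.

Jain and Stephan [8] combined these requirements with partial learning. Their central result [8, Theorem 8] concerns the third version, with data in arbitrary order. It says that partial learning then collapses to learning in the limit, and that a class is learnable exactly when its members can be computed within a common time bound in terms of argument and value. For learning in the limit without oracles, such a characterization goes back to Blum and Blum [2]. Later work treats confident and almost always consistent partial learners of functions [5], and consistent partial learners of languages [6]. We know of no proof of the theorem other than the original one.

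The difficulty is to extract a time bound from a learner which never converges. The proof in [8] first defines a provisional time bound. It then builds a text in stages of two kinds. One kind looks for a large datum on which all earlier correct conjectures are slow. The other fills gaps, using data small enough for the provisional bound to apply. An analysis of how this construction fails yields finitely many programs, and a second time bound pays for merging them.

We use the following fact instead. For every partial learner of $f$, there are a finite sequence $\sigma$, a datum $q$ and a finite set of correct programs such that, *whatever datum $p$ of $f$ follows $\sigma$, the learner proposes one of these programs either at once or after also reading $q$.* This is a variant of the locking sequence lemma of Blum and Blum [2]. Its proof interleaves two lists of data, as do the proofs of Theorems 8 and 20 in [8]. Here, however, the datum $q$ which fills a gap is fixed before $p$ is chosen. No sizes or running times have to be compared, and no record of earlier conjectures is kept. A single maximum then gives the time bound. We retain the standard device of merging finitely many programs [4, 8], and the converse direction uses identification by enumeration [2, 7].

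Section 2 fixes notation, and Section 3 proves the locking lemma (Lemma 3). Section 4 derives the main theorem (Theorem 4). For completeness, Section 5 proves the companion results of [8] on canonical texts and on the oracles which allow all recursive functions to be learnt (Theorem 5 and Corollary 6). Section 6 answers Open Problem 10 of [8], of which we know no earlier solution: the collapse holds for **Cons** (Theorem 7) and fails for **RCons** (Theorem 8). The proof of the main theorem uses nothing from Sections 5 and 6.

## 2 Preliminaries

Let $\varphi$ be an acceptable programming system and $\Phi$ a Blum complexity measure for it [3]. Thus $\Phi_e(x)$ is defined iff $\varphi_e(x)$ is, and the relation $\Phi_e(x)\le s$ is decidable. The class of total recursive functions is $\mathcal R$. We identify functions with their graphs and put $\max\emptyset=0$. A function $g$ *dominates* $h$ if $g(n)\ge h(n)$ for almost all $n$.

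A *text* for a total function $f$ is an infinite list of all pairs $(x,f(x))$, in any order, with repetitions and pause symbols $\#$ allowed. The *canonical* text is $(0,f(0)),(1,f(1)),\dots$, and $f[n]$ denotes its first $n$ entries. SEQ is the set of finite initial segments of texts. For $\sigma\in\mathrm{SEQ}$, the set of pairs in $\sigma$ is $\mathrm{content}(\sigma)$. Concatenation is written $\diamond$.

A *learner* is a partial map $M$ from SEQ to $\mathbb N\cup\{?\}$. It is *consistent on* $\sigma$ if $M(\sigma)$ is a number and $\mathrm{content}(\sigma)\subseteq\varphi_{M(\sigma)}$.

**Definition 1** [1, 2, 7, 9, 13] A learner $M$ **Ex**-identifies $\mathcal C\subseteq\mathcal R$ if, on every text for every $f\in\mathcal C$, its outputs converge to an index of $f$. Such a learner is

- a **Cons**-learner for $\mathcal C$ if it is consistent on all initial segments of these texts;
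- an **RCons**-learner for $\mathcal C$ if it is a total **Cons**-learner for $\mathcal C$;
- a **TCons**-learner for $\mathcal C$ if it is consistent on all of SEQ.

For a criterion $\mathbf I$, we write $\mathbf I^{arb}[A]$ for the collection of classes which have an $\mathbf I$-learner that is partial recursive in the oracle $A$. For $\mathbf I^{can}[A]$, only canonical texts and their initial segments are considered. An empty oracle is omitted.

We use three standard recursive operations on programs.

- $tab(\sigma)$ is an index of the function which agrees with $\mathrm{content}(\sigma)$ and is $0$ elsewhere.
- $pad$ is one-one and satisfies $\varphi_{pad(e,k)}=\varphi_e$.
- For a finite set $D$, the *amalgamation* $amal(D)$ runs all programs in $D$ in parallel on its input and returns the first value found. It halts whenever some member of $D$ halts. If $D$ is a nonempty set of indices of $f$, then $amal(D)$ is an index of $f$.

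## 3 Locking a Partial Learner

**Definition 2** [8, 12] A learner $M$ **Part**-identifies $\mathcal C\subseteq\mathcal R$ if, on every text for every $f\in\mathcal C$, exactly one number is output infinitely often, and this number is an index of $f$. Replacing **Ex** by **Part** in Definition 1 gives the criteria **ConsPart**, **RConsPart** and **TConsPart**.

**Lemma 3 (Two-step locking)** *Suppose that, on every text for $f$, the learner $M$ outputs some index of $f$ infinitely often. Then there are a finite sequence $\sigma$ of pairs from $f$, a pair $q\in f$ and a finite set $D$ of indices of $f$ such that every pair $p\in f$ satisfies*

$$M(\sigma\diamond p)\in D\quad\text{or}\quad M(\sigma\diamond p\diamond q)\in D. \tag{L}$$

**Proof.** Suppose not. Put $q_n=(n,f(n))$ and $D_n=\{e\le n:\varphi_e=f\}$. Starting from the empty sequence $\sigma_0$, choose $p_n\in f$ violating (L) for $\sigma_n,q_n,D_n$, and let $\sigma_{n+1}=\sigma_n\diamond p_n\diamond q_n$. Then $p_0,q_0,p_1,q_1,\dots$ is a text for $f$. Any index $e$ of $f$ lies in $D_n$ for all $n\ge e$, so $M$ never outputs $e$ on this text beyond $\sigma_e$. This contradicts the hypothesis. $\square$

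## 4 The Characterization for Arbitrary Texts

We now prove the main theorem.

**Theorem 4** (Jain and Stephan [8, Theorem 8]) *Let $A$ be any oracle and let $\mathcal C\subseteq\mathcal R$. The following are equivalent.*

**(a)** $\mathcal C\in\mathbf{TConsPart}^{arb}[A]$.

**(b)** $\mathcal C\in\mathbf{TCons}^{arb}[A]$.

**(c)** *For some strictly increasing $A$-recursive function $g$, each $f\in\mathcal C$ has an index $e$ with $\Phi_e(x)\le g(\max\{x,f(x)\})$ for almost all $x$.*

**Proof.** (a) $\Rightarrow$ (c). Let $M$ witness (a). Call a sequence *$m$-bounded* if its length and all numbers occurring in it are at most $m$. Define

$$g(m)=m+\max\Phi_{amal(D)}(x),$$

where the maximum ranges over all $m$-bounded $\tau\in\mathrm{SEQ}$, all $(x,y)\in\mathrm{content}(\tau)$ and all $D$ with $M(\tau)\in D\subseteq\{0,\dots,m\}$. These finitely many choices can be listed using $A$. In each of them $amal(D)$ halts on $x$, because the program $M(\tau)$ does so by consistency. Hence $g$ is total and $A$-recursive. It is strictly increasing, since every choice for $m$ is also a choice for $m+1$.

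Given $f\in\mathcal C$, take $\sigma,q,D$ from Lemma 3. By (L) the set $D$ is nonempty, so $amal(D)$ is an index of $f$. Let $p=(x,f(x))$ and $m=\max\{x,f(x)\}$. As $\sigma,q,D$ are fixed, for all large $x$ both sequences in (L) are $m$-bounded and $D\subseteq\{0,\dots,m\}$. Both sequences contain $p$, and $M$ maps one of them into $D$. Therefore $\Phi_{amal(D)}(x)\le g(m)$.

(c) $\Rightarrow$ (b). On input $\tau$, find the first pair $(e,c)$, in a fixed recursive enumeration of $\mathbb N^2$, such that

$$\Phi_e(x)\le c+g(\max\{x,y\})\ \text{ and }\ \varphi_e(x)=y\qquad\text{for all }(x,y)\in\mathrm{content}(\tau),$$

and output $e$. The test is decidable in $A$, and $(tab(\tau),c)$ passes it for large $c$. So the learner is defined and consistent on every input.

On a text for $f\in\mathcal C$, some pair passes forever: take $e$ from (c) and let $c$ absorb the finitely many exceptions. A pair which fails once fails from then on. The search therefore settles on the first pair which passes forever, and its first component is an index of $f$.

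(b) $\Rightarrow$ (a). Every **Ex**-learner is a **Part**-learner. $\square$

## 5 Canonical Texts and Omniscient Oracles

The arguments of this section are those of [8], rearranged so that one learner serves for all oracles. This makes the separate construction from a Friedberg numbering in [8] unnecessary. We use two classical facts.

- $A$ has hyperimmune-free Turing degree iff every total $A$-recursive function is dominated by a recursive function [11]. Otherwise $A$ has hyperimmune Turing degree.
- $A$ is high iff some total $A$-recursive function dominates all total recursive functions [10].

We also use the diagonal function from the proof of [8, Theorem 16]. For $h\in\mathcal R$, let

$$d_h(x)=\min\big(\mathbb N-\{\varphi_e(x): e<x,\ \Phi_e(x)\le h(x)\}\big).$$

This function is recursive, and $d_h(x)\le x$ because at most $x$ values are excluded. If $e$ is an index of $d_h$ and $x>e$, then $\Phi_e(x)>h(x)$, as otherwise the value $\varphi_e(x)$ would be excluded.

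Write $\|f\|_n=\max\{n,f(0),\dots,f(n)\}$. Call a strictly increasing function $g$ a *recurrent bound* for $\mathcal C$ if each $f\in\mathcal C$ has an index $e$ such that, for infinitely many $n$,

$$\forall x\le n\ \big[\Phi_e(x)\le g(\|f\|_n)\big].$$

**Theorem 5** (Jain and Stephan [8, Theorem 6])

**(a)** *If $A$ has hyperimmune Turing degree, then $\mathcal R$ belongs to each of $\mathbf{TConsPart}^{can}[A]$, $\mathbf{RConsPart}^{can}[A]$ and $\mathbf{ConsPart}^{can}[A]$.*

**(b)** *Otherwise $\mathcal R$ belongs to none of them, and a class is in $\mathbf{TConsPart}^{can}[A]$ iff it has a recursive recurrent bound.*

**Proof.** We first show, for every $A$, that $\mathcal C\in\mathbf{TConsPart}^{can}[A]$ iff $\mathcal C$ has an $A$-recursive recurrent bound.

($\Rightarrow$) Given a learner $M$, let $g(m)=m+\max\Phi_{M(\tau)}(x)$, where $\tau$ ranges over the canonical sequences containing no number above $m$ and $(x,y)\in\mathrm{content}(\tau)$. By consistency, $g$ is total and $A$-recursive. The index which $M$ outputs infinitely often on $f\in\mathcal C$ has the required property.

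($\Leftarrow$) On input $f[n+1]$, let $e_n$ be the least $e$ which either equals $tab(f[n+1])$ or satisfies $\Phi_e(x)\le g(\|f\|_n)$ and $\varphi_e(x)=f(x)$ for all $x\le n$. Output $pad(e_n,k_n)$, where $k_n=|\{j<n:e_j<e_n\}|$. This is always consistent.

For $f\in\mathcal C$, the number $e=\liminf_n e_n$ is finite. It is an index of $f$, since $\varphi_e$ extends arbitrarily long initial segments of $f$. Values below $e$ occur only finitely often among the $e_n$. Along the occurrences of $e$, the counter $k_n$ is eventually constant. Along the occurrences of any larger value which recurs infinitely often, it tends to infinity. So exactly one index, a padded copy of $e$, is output infinitely often.

Every finite sequence of data extends to a recursive function, so the three versions of consistency agree for $\mathcal R$. For (a), take an $A$-recursive $g$ dominated by no recursive function, and enlarge it to be strictly increasing. For each total $\varphi_e$, it exceeds the recursive function $n\mapsto\max_{x\le n}\Phi_e(x)$ infinitely often. Thus $g$ is a recurrent bound for $\mathcal R$.

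For (b), every $A$-recursive recurrent bound lies below a strictly increasing recursive function, which is again a recurrent bound. No recursive $g$ is a recurrent bound for $\mathcal R$, because $\|d_g\|_n=n$ and every index $e$ of $d_g$ has $\Phi_e(n)>g(n)$ for all $n>e$. $\square$

**Corollary 6** (Jain and Stephan [8, Corollary 9]) *For each of the three criteria $\mathbf I$ of consistent partial learning, $\mathcal R\in\mathbf I^{arb}[A]$ iff $A$ is high.*

**Proof.** The three criteria again agree for $\mathcal R$, so we apply Theorem 4(c). If $A$ is high, some strictly increasing $A$-recursive function dominates every total $\Phi_e$, and (c) holds. Conversely, let $g$ satisfy (c) for $\mathcal R$ and let $h\in\mathcal R$. Since $d_h(x)\le x$, some index $e$ of $d_h$ satisfies $h(x)<\Phi_e(x)\le g(x)$ for almost all $x$. Hence $g$ dominates every $h\in\mathcal R$. $\square$

## 6 Comparison of the Versions of Consistency

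Open Problem 10 of [8] asks whether the equivalence of (a) and (b) in Theorem 4 holds for **RCons** and for **Cons**. A time bound like that of Theorem 4 is no longer available, since its definition evaluates conjectures on data from outside the class. Condition (L), however, involves only data from the target function, and a learner can search for it directly.

**Theorem 7** $\mathbf{ConsPart}^{arb}[A]=\mathbf{Cons}^{arb}[A]$ *for every oracle $A$.*

**Proof.** Only the inclusion from left to right needs proof. Let $M$ witness $\mathcal C\in\mathbf{ConsPart}^{arb}[A]$. On input $\tau$, put $S=\mathrm{content}(\tau)$. If $S$ is empty, output $tab(\tau)$. Otherwise go through a fixed recursive enumeration of all triples $(\sigma,q,D)$ consisting of a finite sequence, a pair and a finite set. Output $amal(D)$ for the first triple which passes the following tests. The tests are made in order, and a triple is rejected at its first failure.

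1. $\mathrm{content}(\sigma)\cup\{q\}\subseteq S$.
2. (L) holds for every $p\in S$.
3. $S\subseteq\varphi_{amal(D)}$.

Suppose that $S\subseteq f\in\mathcal C$. Once test 1 is passed, test 2 calls $M$ only on data from $f$, where $M$ is defined and consistent. Once test 2 is passed, some member of $D$ halts on $x$ for each $(x,y)\in S$, so test 3 terminates too. Some triple passes all tests: take $\sigma=\tau$, any $q\in S$ and $D=\{M(\tau\diamond p):p\in S\}$, all of whose members compute extensions of $S$. Thus the new learner is defined on $\tau$, and it is consistent by test 3.

Along a text for $f$, condition 1 can change only from false to true, and conditions 2 and 3 only from true to false. Each triple is therefore either accepted almost always or rejected almost always. The triple from Lemma 3 is of the first kind. So the search settles on the first triple of that kind, and by condition 3 its amalgamation is an index of $f$. $\square$

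Test 3 may fail to terminate on data from outside the class, even when $M$ is total. The next result shows that totality cannot be preserved in general. Its negative half is the familiar argument of offering a consistent learner two continuations of its input.

**Theorem 8** $\mathbf{RConsPart}^{arb}\not\subseteq\mathbf{RCons}^{can}$. *In particular,* $\mathbf{RConsPart}^{arb}\ne\mathbf{RCons}^{arb}$.

**Proof.** Identify canonical sequences with their strings of values, and let $N_0,N_1,\dots$ be a recursive list of all partial recursive learners. For each $i$, run the following process, starting from the string $\alpha$ whose only entry is $i$.

> Compute $N_i(\alpha)$, $N_i(\alpha0)$ and $N_i(\alpha1)$. If all three are equal, stop. Otherwise replace $\alpha$ by $\alpha b$, for the least $b\in\{0,1\}$ with $N_i(\alpha b)\ne N_i(\alpha)$, and repeat.

For $b\in\{0,1\}$, let $f_{i,b}$ be the partial recursive function which follows the growing string and, if the process stops at $\alpha$, equals $\alpha b^\infty$. An index $u(i,b)$ of $f_{i,b}$ is computable from $i$ and $b$. If $N_i$ is total, so is $f_{i,b}$. Put

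$$\mathcal C=\{f_{i,b}: N_i\text{ is total and } b\in\{0,1\}\}.$$

Let $N_i$ be total. If its process never stops, $N_i$ does not converge on $f_{i,0}$. If the process stops at $\alpha$, then $N_i(\alpha0)=N_i(\alpha1)$, so $N_i$ is inconsistent on an initial segment of $f_{i,0}$ or of $f_{i,1}$. Hence $\mathcal C\notin\mathbf{RCons}^{can}$.

Now define a total recursive learner $M$. If $\tau$ contains no pair $(0,i)$, output $tab(\tau)$. Otherwise take this $i$, and let $(x,y)$ be the pair in $\tau$ with the largest $x$. If $y=0$, output $u(i,0)$. If $y\neq0$, output $pad(u(i,1),k)$, where $k$ counts the initial segments of $\tau$ to which the case $y=0$ applied.

Consider a text for $f_{i,b}\in\mathcal C$, from the point where $(0,i)$ has appeared. If $f_{i,0}$ and $f_{i,1}$ agree on $0,\dots,x$, then either possible output is consistent. If they do not, the process stopped at some $\alpha$ with $|\alpha|\le x$. Then $y=b$ and the output is an index of $f_{i,b}$. So $M$ is consistent throughout the text.

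If the case $y=0$ applies infinitely often, then $k$ tends to infinity and only $u(i,0)$ is output infinitely often. Otherwise $M$ converges. In both cases exactly one index is output infinitely often, and consistency forces it to be correct. Thus $\mathcal C\in\mathbf{RConsPart}^{arb}$. $\square$

## 7 Conclusion

The collapse of consistent partial identification on arbitrary texts comes from a property of all partial learners: after a suitable finite sequence, any datum leads within two steps to one of finitely many correct programs (Lemma 3). Consistency is then needed only to ensure that the proposed program halts on that datum. If this holds on all inputs, one maximum gives the time bound of Theorem 4. If it holds only on the class, a search for the locking data still gives convergence (Theorem 7), although totality may be lost (Theorem 8).

Lemma 3 does not use the requirement that only one index recurs. Theorems 4 and 7 therefore remain true if a partial learner is merely required to output some correct index infinitely often.
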